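# Estimation of sup-norm smooth functionals in random shift models: exact rates for Gaussian and Poincaré noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of $f(\theta)$ from $n$ i.i.d. copies of $X=\theta+\xi$, where $\theta\in C(K)$ and $f$ has Hölder smoothness $s>1$ in the sup-norm. For the space $\ell_\infty^N$, with $d=\log N\ge1$ and mean zero noise whose Poincaré constant is at most $1$, we show that the worst-case minimax mean squared error over the Hölder unit ball has order
$$\Big(\frac1n\vee\frac{d^{2-s}}{n^s}\vee\frac{d^2}{n^{2s}}\Big)\wedge1 .$$
For Gaussian noise the third term is absent. Thus the known Banach space rate $n^{-1}\vee(d/n)^s$ is not sharp here, and Poincaré noise can be strictly harder than Gaussian noise. The plug-in estimator attains both rates, whatever the dependence between the coordinates. The lower bounds hold for known Laplace and Gaussian noise, respectively. We also find the exact range of $d$ for uniform $\sqrt n$-estimation with the delta method variance. For $s>3/2$, this range extends beyond $d=n$. The main tool is an inequality for the Taylor remainder on $C(K)$.

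**Keywords** Smooth functionals · Minimax rates · Random shift model · Poincaré inequality · Sup-norm

## 1 Introduction

The delta method rests on a simple observation. If $\hat\theta$ is close to $\theta$, then $f(\hat\theta)-f(\theta)$ is nearly linear in $\hat\theta-\theta$, with a remainder bounded by a power of $\|\hat\theta-\theta\|$. In high dimension this bound can exceed the linear term, and the plug-in estimator can be badly biased. Ibragimov, Nemirovski and Khasminskii [6] and Nemirovski [12] determined how much smoothness is needed to overcome this difficulty in Hilbert spaces.

Koltchinskii and Zhilova developed a Banach space theory, first for Gaussian noise [9] and then for noise satisfying a Poincaré inequality [10]. Their bias-corrected estimators have mean squared error $O(n^{-1}\vee(d/n)^s)$, where $d$ is a complexity parameter. By Proposition 3 of [10], this applies for $d\le n$ whenever the norm is equivalent to a maximum of $e^{O(d)}$ linear functionals. Koltchinskii and Li [8] and Chang and Kuchibhotla [3] later replaced concentration by moment assumptions. Their mean squared error bounds for Hölder classes still contain the $2s$-th power of the norm error of an estimator of $\theta$.

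This rate is minimax in Euclidean spaces. Its optimality in other spaces was left open in [9], where $\ell_\infty^N$ and spaces of continuous functions are among the motivating examples.

We determine how far these results can be improved for the sup-norm. In $\ell_\infty^N$, with $d=\log N\le n$, the term $(d/n)^s$ can be divided by exactly $d^{2(s-1)}$, and no bias correction is needed. The parametric rate can persist when $d\gg n$, although $\theta$ is then not consistently estimable. In that range the two models treated in parallel in [10] separate. Under Gaussian noise, smoothness $s=2$ suffices in every dimension. Under Poincaré noise, no finite smoothness does.

The reason lies in the rigidity of smooth functions on $c_0$, studied by Wells [15] and Hájek [5]. Quantitative bounds for smooth approximations of the $\ell_\infty^N$-norm, involving the factor $(\log N)^{s-1}$, are due to Bentkus [2]. Our Lemma 1 belongs to this line of work. The new step is to pass from such a deterministic statement to random vectors with arbitrarily dependent coordinates.

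## 2 Random shift models in sup-norm spaces

Throughout, $E=C(K)$ for a compact metric space $K$, with the sup-norm $\|\cdot\|$. A finite $K$ gives $E=\ell_\infty^N$. In that case we assume $N\ge3$ and put $d:=\log N$.

Fix $s=k+\rho>1$, with an integer $k\ge1$ and $\rho\in(0,1]$, and let $r:=s\wedge2$. As in [10],
$$\|f\|_{C^s}:=\max_{0\le j\le k}\sup_x\|f^{(j)}(x)\|\ \vee\ \sup_{x\ne y}\frac{\|f^{(k)}(x)-f^{(k)}(y)\|}{\|x-y\|^\rho},$$
where Fréchet derivatives carry the operator norm of multilinear forms. Write
$$S_f(\theta;h):=f(\theta+h)-f(\theta)-\langle h,f'(\theta)\rangle .$$
If $\|f\|_{C^s}\le1$, then $f$ is $1$-Lipschitz, $S_f(\theta;\cdot)$ is $2$-Lipschitz, and $|S_f(\theta;h)|\le\|h\|^r$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $s$ unless a subscript indicates otherwise.

The noise $\xi$ has mean zero and $\mathbb E\|\xi\|^2<\infty$. Its Poincaré constant $C_P(\xi)$ is the least $C$ such that $\mathrm{Var}\,g(\xi)\le C\,\mathbb E\|g'(\xi)\|^2$ for all continuously differentiable $g$. For Gaussian noise, $C_P(\xi)=\|\Sigma_\xi\|=\sup_z\mathbb E\xi(z)^2$.

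Let $\bar X=\theta+\bar\xi$ be the mean of $n\ge1$ observations. We assume $C_P(\xi)\le\sigma^2$ with $0<\sigma\le1$, and set
$$\nu:=\sigma/\sqrt n,\qquad R_n:=\mathbb E\|\bar\xi\|,\qquad \sigma_f^2(\theta):=\mathbb E\langle\xi,f'(\theta)\rangle^2 .$$
The plug-in risk and the minimax risk are
$$\mathcal R_n(\xi):=\sup_{\|f\|_{C^s}\le1}\sup_{\theta\in E}\mathbb E_\theta(f(\bar X)-f(\theta))^2,$$
$$\mathcal M_n(\xi):=\sup_{\|f\|_{C^s}\le1}\inf_T\sup_{\theta\in E}\mathbb E_\theta(T-f(\theta))^2 .$$
The estimator $T=T(X_1,\dots,X_n)$ may depend on $f$ and on the law of $\xi$. Clearly $\mathcal M_n\le\mathcal R_n$.

Our lower bounds use two laws on $\ell_\infty^N$:

- **(G)** independent $\mathcal N(0,\sigma^2)$ coordinates;
- **(L)** independent Laplace coordinates with density $\sigma^{-1}e^{-2|x|/\sigma}$.

Both are log-concave and have Euclidean Poincaré constant $\sigma^2$ (see [11]). The $\ell_1$-norm of a gradient dominates its $\ell_2$-norm, so both satisfy $C_P(\xi)\le\sigma^2$ in $\ell_\infty^N$.

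*Example 1* Consider the log-partition functional
$$L_\beta(x):=\beta^{-1}\log\Big(N^{-1}\sum_{i=1}^Ne^{\beta x_i}\Big),$$
a standard smooth substitute for the maximum (see, e.g., [4]). The value $L_\beta^{(j)}(x)[u_1,\dots,u_j]$ is $\beta^{j-1}$ times the joint cumulant of $u_1,\dots,u_j$ under weights proportional to $e^{\beta x_i}$. Therefore
$$\|L_\beta^{(j)}(x)\|\lesssim_j\beta^{j-1},\qquad j\ge1. \tag{1}$$
In model (G), Jensen's inequality puts the bias of $L_\beta(X)$ in $[0,\beta\sigma^2/2]$ for every $N$. In model (L), the inequality $L_\beta(x)\ge\max_ix_i-d/\beta$ shows that the bias at $\theta=0$ has order $\sigma d$ once $\beta\sigma$ exceeds a numerical constant.

Functions of $L_\beta$ turn out to be the hardest smooth functionals. The upper bounds needed to show this come from the following inequality, which requires neither centering nor a Poincaré inequality.

**Theorem 1** *Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(0)=0$, with $\psi(t)/t$ nondecreasing. Let $\eta$ be a r.v. in $C(K)$ such that $\mathbb E\|\eta\|<\infty$ and*
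$$\sup_{z\in K}\mathbb E\exp\psi(|\eta(z)|)\le2 .$$
*Choose $\tau>0$ with $\psi(\tau)\ge1$, and put $t_j:=16^j\tau$. Then, for all $u>0$, $\theta\in C(K)$ and $\|f\|_{C^s}\le1$,*
$$\mathbb E|S_f(\theta;\eta)|\lesssim\tau^r+\tau e^{-\psi(\tau)/64}+\sum_{j\ge0:\ t_j<u}\frac{t_j^s}{\psi(t_j)^{s-1}}+\mathbb E(\|\eta\|-u)_+ . \tag{2}$$

Informally, noise of height $t$ that reaches each coordinate with probability $e^{-\lambda}$ costs $t^s/\lambda^{s-1}$ rather than $t^s$.

### 2.1 Gaussian shift models

The general bound of [9] is $\mathcal M_n(\xi)\lesssim(\nu\vee R_n^s)^2\wedge1$. In $C(K)$ it improves as follows, where $K_G$ denotes the real Grothendieck constant.

**Theorem 2** *Let $\xi$ be a mean zero Gaussian r.v. in $C(K)$ with $\|\Sigma_\xi\|\le\sigma^2\le1$.*

*(i) For all $s>1$,*
$$\mathcal R_n(\xi)\lesssim\big(\nu\vee\nu^{2(r-1)}R_n^{2-r}\big)^2\wedge1 .$$
*If $s\ge2$ and $\|f\|_{C^s}\le1$, then also $\|S_f(\theta;\bar\xi)\|_{L_2}\le3K_G\nu^2$ for all $\theta$.*

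*(ii) If $E=\ell_\infty^N$, then*
$$\mathcal R_n(\xi)\lesssim\Big(\frac{\sigma^2}n\vee\Delta_G^2\Big)\wedge1,\qquad\Delta_G:=\frac{\sigma^sd^{1-s/2}}{n^{s/2}} .$$
*In model (G), $\mathcal M_n(\xi)$ is bounded below by the same expression, up to a constant.*

### 2.2 Poincaré random shift models

Our main result is the following.

**Theorem 3** *Let $\xi$ be a mean zero r.v. in $C(K)$ with $\mathbb E\|\xi\|^2<\infty$ and $C_P(\xi)\le\sigma^2\le1$.*

*(i) For all $s>1$,*
$$\mathcal R_n(\xi)\lesssim\Big(\nu\vee\nu^{2(r-1)}R_n^{2-r}\vee(\sigma/n)^{s-1}R_n\Big)^2\wedge1 .$$

*(ii) If $E=\ell_\infty^N$, then*
$$\mathcal R_n(\xi)\lesssim\Big(\frac{\sigma^2}n\vee\Delta_P^2\Big)\wedge1,\qquad\Delta_P:=\frac{\sigma^sd^{1-s/2}}{n^{s/2}}\vee\frac{\sigma^sd}{n^s} .$$
*In model (L), $\mathcal M_n(\xi)$ is bounded below by the same expression, up to a constant.*

*Remark 1* For a single observation, part (i) reduces to
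$$\mathcal R_1(\xi)\lesssim\big(C_P(\xi)\vee C_P(\xi)^{s-1}\,\mathbb E\|\xi\|^2\big)\wedge1 .$$
This is attained in model (L), where $\mathbb E\|\xi\|^2\asymp\sigma^2d^2$. Compared with the term $(\mathbb E\|\xi\|^2)^s$ in Theorem 2 of [10], all but one power of the strong variance is replaced by the Poincaré constant.

For instance, let $\mathbb E\|\xi\|^2\asymp1$ and $\sigma\to0$. The rate $\sigma^2$ then holds in model (G) if and only if $s\ge3/2$, and in model (L) if and only if $s\ge2$. Yet the two models agree, up to constants, in weak variance, strong variance and Poincaré constant.

The next result gives the exact range in which the asymptotic conclusions of Corollary 3 of [10] can be achieved in $\ell_\infty^N$.

**Corollary 1** *Let $E=\ell_\infty^N$ with $N=N_n$, and let $\sigma=1$. Consider either all mean zero noise laws with $C_P(\xi)\le1$, and put $\Delta=\Delta_P$, or only the Gaussian ones, and put $\Delta=\Delta_G$.*

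*If $\sqrt n\Delta\to0$, then, uniformly in the noise law, in $\theta$ and in $\|f\|_{C^s}\le1$,*
$$\sqrt n\,\|S_f(\theta;\bar\xi)\|_{L_2}\to0,\qquad n\mathbb E_\theta(f(\bar X)-f(\theta))^2-\sigma_f^2(\theta)\to0 .$$
*Moreover, $\sqrt n(f(\bar X)-f(\theta))/\sigma_f(\theta)$ tends to $\mathcal N(0,1)$ in Kolmogorov distance, uniformly as long as $\sigma_f(\theta)\ge\sigma_0>0$.*

*Conversely, in model (L), respectively (G),*
$$\sup_{\|f\|_{C^s}\le1}\inf_T\sup_\theta\big[n\mathbb E_\theta(T-f(\theta))^2-\sigma_f^2(\theta)\big]\gtrsim n(\Delta\wedge1)^2 . \tag{3}$$

The table spells out the condition $\sqrt n\Delta\to0$ and compares it with the condition that the bounds of [10] require.

| Smoothness | From [10] | Poincaré noise (sharp) | Gaussian noise (sharp) |
|---|---|---|---|
| $1<s\le3/2$ | $d\ll n^{1-1/s}$ | $d\ll n^{(s-1)/(2-s)}$ | $d\ll n^{(s-1)/(2-s)}$ |
| $3/2<s<2$ | $d\ll n^{1-1/s}$ | $d\ll n^{s-1/2}$ | $d\ll n^{(s-1)/(2-s)}$ |
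| $s\ge2$ | $d\ll n^{1-1/s}$ | $d\ll n^{s-1/2}$ | no condition |

*Remark 2* It is essential that $f$ be smooth on the whole space. Euclidean $\mathbb R^d$ embeds with bounded distortion in $\ell_\infty^N$ with $\log N\asymp d$, and there the rate $(d/n)^s$ is sharp [9]. Note also that our rates are sharp over the two classes of noise laws. We do not claim sharpness for each individual law.

## 3 Proofs

We prove Theorem 1 in three stages: first for a single spike, then for a sparse random vector, and finally for a general random vector.

The first lemma is a quantitative form of the phenomenon behind the results of [5]. Paths along nested blocks of coordinates go back to [15] (see also [2]). The averaging over signs is the usual way to bound the diagonal of a multilinear form on $c_0$ (cf. [1]).

**Lemma 1** *If $m\ge2$, $t>0$ and $\|F\|_{C^s(\ell_\infty^m)}\le1$, then*
$$\Big|\frac1m\sum_{i=1}^mF(te_i)-F(0)\Big|\lesssim\frac t{\sqrt m}+\frac{t^s}{(\log m)^{s-1}} .$$

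*Proof* After averaging over permutations of the coordinates, we may assume that $F$ is symmetric, and we must bound $|F(te_1)-F(0)|$. Put
$$Q:=2k,\qquad M:=1+\Big\lfloor\frac{\log m}{2\log Q}\Big\rfloor,\qquad h:=\frac tM .$$
Then $Q^{M-1}\le\sqrt m$ and $Mh^s\lesssim t^s/(\log m)^{s-1}$. If $h>1$, the Lipschitz bound $t\le Mh^s$ suffices, so assume $h\le1$.

For a multilinear form $T$, let $\|T\|_B$ be its norm on vectors supported in a set $B$ of coordinates. Define
$$A(x,B):=\sum_{j=1}^kh^j\|F^{(j)}(x)\|_B .$$
Taylor's formula, applied to $F$ and to each of its first $k$ derivatives, gives
$$|F(x+h1_B)-F(x)|\le A(x,B)+h^s,\qquad A(x+h1_B,B)\le k\,(A(x,B)+h^s). \tag{4}$$

Suppose that $x$ is constant on $B$, that $B'\subset B$, and that $|B|\ge q|B'|$ for an integer $q\ge1$. We claim that
$$A(x,B')\le A(x,B)/q. \tag{5}$$
The form $T=F^{(j)}(x)$ is invariant under permutations of $B$. Choose such permutations $\pi_1,\dots,\pi_q$ that map $B'$ to disjoint sets. Let $\varepsilon_{ip}$, for $i<j$ and $p\le q$, be independent random signs, and put $\varepsilon_{jp}:=\prod_{i<j}\varepsilon_{ip}$. For unit vectors $v_1,\dots,v_j$ supported in $B'$,
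$$qT[v_1,\dots,v_j]=\sum_pT[\pi_pv_1,\dots,\pi_pv_j]=\mathbb E\,T\Big[\sum_p\varepsilon_{1p}\pi_pv_1,\dots,\sum_p\varepsilon_{jp}\pi_pv_j\Big].$$
Each argument on the right is a unit vector supported in $B$. This proves (5).

Now let $q:=\lfloor\sqrt m\rfloor$. Take sets $B_0\supset B_1\supset\dots\supset B_M$ with $|B_0|\ge q|B_1|$ and $|B_l|\ge Q|B_{l+1}|$ for $1\le l<M$. Let $x_0$ vanish on $B_0$, and put
$$x_l:=x_{l-1}+h1_{B_l},\qquad A_l:=A(x_l,B_{l+1}).$$
Since $x_l$ is constant on $B_l$, bounds (4) and (5) give $A_0\le kh/q$ and $A_l\le(A_{l-1}+h^s)/2$ for $1\le l<M$. Hence $A_l\le2^{-l}A_0+h^s$, and
$$|F(x_M)-F(x_0)|\le2kh/q+2Mh^s. \tag{6}$$

Apply (6) first with $x_0=0$, $B_0=\{1,\dots,m\}$ and $B_l=\{1,\dots,Q^{M-l}\}$ for $l\ge1$. Apply it again with $x_0=te_1$ and the sets $B_l\setminus\{1\}$, which satisfy the same cardinality conditions. Because $Mh=t$, the two paths end at the same point. The lemma follows. □

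**Lemma 2** *Let $\|f\|_{C^s(\ell_\infty^N)}\le1$ and $t,\lambda>0$. Suppose that $\|\eta\|\le t$ a.s. and $\mathbb P\{\eta_i\ne0\}\le e^{-\lambda}$ for every $i$. Then, for all $x$,*
$$|\mathbb Ef(x+\eta)-f(x)|\lesssim te^{-\lambda/8}+t^s\lambda^{1-s}.$$

*Proof* Fix $f,N,t$, and let $D(\lambda)$ be the supremum of the left side over $x$ and all admissible $\eta$. We have $D(\lambda)\le t\,(1\wedge Ne^{-\lambda})$, so we may assume $\lambda\ge4$.

Take $m:=\lfloor e^{\lambda/4}\rfloor\ge2$ independent copies $\eta^1,\dots,\eta^m$. Let $O$ be the set of coordinates at which at least three copies are nonzero, and put $v_l:=\eta^l1_{O^c}$. If $i\in O$, then at least two of $\eta^2_i,\dots,\eta^m_i$ are nonzero. Hence
$$\mathbb P\{i\in O\mid\eta^1\}\le m^2e^{-2\lambda}\le e^{-3\lambda/2}.$$
Conditioning on $\eta^1$, with base point $x+\eta^1$ and perturbation $-\eta^11_O$, we get
$$|\mathbb Ef(x+\eta^1)-\mathbb Ef(x+v_1)|\le D(3\lambda/2).$$

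In every coordinate, $\sum_l|v_l|\le2t$. So, for each realization of the sample, the function
$$F(y):=f\Big(x+\frac1{2t}\sum_ly_lv_l\Big)$$
satisfies $\|F\|_{C^s(\ell_\infty^m)}\le1$ and $F(2te_l)=f(x+v_l)$. The $v_l$ are exchangeable, so Lemma 1 bounds $|\mathbb Ef(x+v_1)-f(x)|$. Altogether,
$$D(\lambda)\le C_s\big(te^{-\lambda/8}+t^s\lambda^{1-s}\big)+D(3\lambda/2).$$
Iterate this inequality. Since $s>1$, the resulting series is bounded by a constant times its first term, and $D((3/2)^j\lambda)\to0$ because $N$ is fixed. □

In a general random vector, the large coordinates are sparse but depend on the small ones, so Lemma 2 does not apply directly. We remove this dependence by adding the large coordinates of many independent copies.

*Proof of Theorem 1* **Reduction to $\ell_\infty^N$.** Take an $\epsilon$-net $z_1,\dots,z_N$ of $K$ and a partition of unity $\varphi_i$ subordinate to the balls $B(z_i,2\epsilon)$. The map $\iota y:=\sum_iy_i\varphi_i$ is a contraction from $\ell_\infty^N$ to $C(K)$. As $\epsilon\to0$, the image of $(\eta(z_i))_i$ under $\iota$ tends to $\eta$ in norm. By Fatou's lemma, it suffices to prove (2) for the functional $f(\theta+\iota\,\cdot)$ and the vector $(\eta(z_i))_i$. So let $E=\ell_\infty^N$.

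**The recursion.** Write $[y]_t$ for the coordinatewise projection of $y$ onto $[-t,t]$. Put $t_{-1}:=\tau/16$ and, for $j\ge0$,
$$\lambda_j:=\psi(t_j),\qquad b_j:=2+\sum_{l\ge j}e^{-\lambda_l/16},\qquad\Gamma_j:=t_je^{-\lambda_j/64}+t_j^s\lambda_j^{1-s}.$$
Since $\lambda_j\ge16^j\lambda_0\ge16^j$, we have $b_j\le4$. Let $\mathcal C_j$ be the class of random vectors $Y$ such that
$$\|Y\|\le t_j\ \text{ a.s.},\qquad\max_i\mathbb E\exp\psi(|Y_i|\wedge t_{j-1})\le b_j,$$
and define
$$G_j:=\sup_x\sup_{Y\in\mathcal C_j}|\mathbb Ef(x+Y)-f(x+\mathbb EY)| .$$
Expanding at $x+\mathbb EY$ gives $G_0\le(2\tau)^r$. We will show that
$$G_{j+1}\le G_j+C_s\Gamma_j . \tag{7}$$

Fix $j$ and write $t=t_j$, $\lambda=\lambda_j$, $\varepsilon=e^{-\lambda/16}$. We use Lemma 2 in the following form, with $C$ a numerical constant:
$$\|U\|\le33t,\quad\max_i\mathbb P\{U_i\ne0\}\le Ce^{-\lambda/4}\quad\Longrightarrow\quad\sup_x|\mathbb Ef(x+U)-f(x)|\lesssim\Gamma_j . \tag{8}$$
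If $C\le e^{\lambda/8}$, this is Lemma 2 with $\lambda/8$ in place of $\lambda$. Otherwise $\lambda$ is bounded, and the Lipschitz bound $33t$ suffices.

Let $Y\in\mathcal C_{j+1}$, and split it as $Y=\zeta+\omega$ with $\zeta:=[Y]_t$. Then
$$\|\omega\|\le15t,\qquad\mathbb P\{\omega_i\ne0\}\le4e^{-\lambda}.$$
Put $W_i:=\exp\psi(|\zeta_i|\wedge t_{j-1})$. It satisfies $0\le W_i\le e^{\lambda/16}$ and $\mathbb EW_i\le b_{j+1}$.

Take $m:=\lceil e^{\lambda/2}\rceil$ independent copies $Y^l=\zeta^l+\omega^l$, and denote averages over the copies by bars. Define
$$O:=\{i:\ |\bar W_i-\mathbb EW_i|>\varepsilon\ \text{ or }\ |\bar\zeta_i-\mathbb E\zeta_i|>\varepsilon t\},\qquad V:=\Big[\sum_{l=1}^m\omega^l\Big]_{16t}.$$
Both are symmetric functions of the sample. Conditionally on $Y^1$, the second moments of $\bar W_i-\mathbb EW_i$ and $\bar\zeta_i-\mathbb E\zeta_i$ are at most $e^{\lambda/8}/m$ and $4t^2/m$. Markov's inequality gives
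$$\mathbb P\{i\in O\mid Y^1\}\le5e^{-\lambda/4}. \tag{9}$$
We now make three comparisons.

First, consider $U:=V+\zeta^11_{O^c}-Y^1$, whose norm is at most $33t$. Its $i$-th coordinate vanishes unless $i\in O$ or $\omega_i^l\ne0$ for some $l\ge2$. Given $Y^1$, this event has probability at most $5e^{-\lambda/4}+4e^{-\lambda/2}$. Applying (8) conditionally on $Y^1$, we get
$$|\mathbb Ef(x+Y)-\mathbb Ef(x+V+\zeta^11_{O^c})|\lesssim\Gamma_j . \tag{10}$$

Second, by exchangeability,
$$\mathbb Ef(x+V+\zeta^11_{O^c})=\mathbb E\,\frac1m\sum_{l=1}^mf(x+V+\zeta^l1_{O^c}).$$
For a fixed sample, a vector drawn uniformly from $\zeta^11_{O^c},\dots,\zeta^m1_{O^c}$ belongs to $\mathcal C_j$. Indeed, its $i$-th exponential moment equals $1$ if $i\in O$, and equals $\bar W_i\le b_{j+1}+\varepsilon=b_j$ otherwise. Using the base point $x+V$, we obtain
$$|\mathbb Ef(x+V+\zeta^11_{O^c})-\mathbb Ef(x+V+\bar\zeta1_{O^c})|\le G_j . \tag{11}$$

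Third, write
$$V+\bar\zeta1_{O^c}-\mathbb EY=\big(V-(\mathbb E\zeta)1_O\big)+(\bar\zeta-\mathbb E\zeta)1_{O^c}-\mathbb E\omega .$$
The last two terms have total norm at most $\varepsilon t+60te^{-\lambda}\lesssim\Gamma_j$. The first has norm at most $17t$. By (9), each of its coordinates is nonzero with probability at most $5e^{-\lambda/4}+8e^{-\lambda/2}$. So (8) and the Lipschitz property give
$$|\mathbb Ef(x+V+\bar\zeta1_{O^c})-f(x+\mathbb EY)|\lesssim\Gamma_j . \tag{12}$$
Bounds (10)–(12) prove (7).

**Conclusion.** Let $J\ge0$ be the least index with $t_J\ge u$. For any event $H$, the vector $Y:=[\eta]_{t_J}1_H$ belongs to $\mathcal C_J$. Since $t\le\tau(1+\psi(t))$ for all $t\ge0$, we have $\|\mathbb EY\|\le2\tau$. Therefore
$$|\mathbb ES_f(\theta;Y)|\le|\mathbb Ef(\theta+Y)-f(\theta+\mathbb EY)|+|S_f(\theta;\mathbb EY)|\le G_J+(2\tau)^r .$$
Take for $H$ the events on which $S_f(\theta;[\eta]_{t_J})$ is positive and negative, respectively. Since $S_f(\theta;0)=0$ and $S_f(\theta;\cdot)$ is $2$-Lipschitz,
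$$\mathbb E|S_f(\theta;\eta)|\le2G_J+2(2\tau)^r+2\,\mathbb E(\|\eta\|-u)_+ .$$
It remains to sum (7) over $j<J$ and to note that $\sum_jt_je^{-\lambda_j/64}\lesssim\tau e^{-\lambda_0/64}$. □

We turn to the statistical upper bounds. We use the following standard facts.

**(a)** $C_P(\bar\xi)\le C_P(\xi)/n\le\nu^2$ ([10], proof of Corollary 3).

**(b)** If $C_P(\eta)\le v^2$ and $g$ is continuously differentiable and $1$-Lipschitz, then $\mathbb E\exp(c|g(\eta)-\mathbb Eg(\eta)|/v)\le2$ for a numerical $c>0$ ([11], Section 3.1). This extends to $g=\|\cdot\|$. Indeed, for a dense sequence $(z_i)$ in $K$, the norm is the limit of the smooth $1$-Lipschitz functions $M^{-1}\log\sum_{i\le M}2\cosh(Mx(z_i))$.

**(c)** Fact (b) and Bernstein's inequality ([14], Theorem 2.8.1) show that $\eta=\bar\xi$ satisfies the hypothesis of Theorem 1 with
$$\psi(t)=cn\min(t^2/\sigma^2,\ t/\sigma).$$
For Gaussian noise one can take $\psi(t)=ct^2/\nu^2$.

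*Proof of the upper bounds in Theorems 2 and 3* Let $\|f\|_{C^s}\le1$ and $\tau:=C_0\nu\log(e/\nu)$, with $C_0$ a large numerical constant. Both choices of $\psi$ satisfy $\psi(t)\ge ct/\nu$ for $t\ge\nu$. Hence $\psi(\tau)\ge1$ and $\tau e^{-\psi(\tau)/64}\le\tau\nu\le\tau^r$. Take $u:=R_n+\tau$. By (a) and (b), $\mathbb E(\|\bar\xi\|-u)_+\lesssim\nu^2\le\tau^r$.

Consider the sum in (2) for Poincaré noise. Each term with $t_j\ge\sigma$ has order $(\sigma/n)^{s-1}t_j$, so these terms add up to $O((\sigma/n)^{s-1}u)$. Each term with $t_j<\sigma$ has order $\nu^{2(s-1)}t_j^{2-s}$. The sum of these is

- $O(\nu^{2(s-1)}u^{2-s})$ if $s<2$;
- $O(\nu^2\log(e/\nu))$ if $s=2$;
- $O(\nu^s)$ if $s>2$.

Consequently,
$$\mathbb E|S_f(\theta;\bar\xi)|\lesssim\tau^r+\nu^{2(r-1)}R_n^{2-r}+(\sigma/n)^{s-1}R_n . \tag{13}$$
For Gaussian noise and $s<2$, the same computation gives (13) without its last term.

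For Gaussian noise and $s\ge2$, we use Grothendieck's inequality (see [13]). It states that if a matrix $H$ has norm at most $1$ as a bilinear form on $\ell_\infty^N$, then $|\sum_{i,j}H_{ij}\langle v_i,w_j\rangle|\le K_G$ for all $v_i,w_j$ in the unit ball of a Hilbert space.

By the reduction in the proof of Theorem 1 and by mollification, we may assume that $E=\ell_\infty^N$ and that $f$ is infinitely differentiable with $\|f''\|\le1$. Write $\bar\xi=AZ$, where $Z$ is standard normal and the rows of $A$ have Euclidean length at most $\nu$. For every orthogonal matrix $U$, Grothendieck's inequality gives
$$|\mathrm{tr}(UA^\top f''(x)A)|\le\kappa:=K_G\nu^2 .$$
Thus the Hessian of $g(y):=S_f(\theta;Ay)$ has nuclear norm at most $\kappa$ everywhere.

By the heat equation, $p(y):=\mathbb Eg(y+Z)-g(y)$ satisfies $|p|\le\kappa/2$. Its Hessian has operator norm at most $2\kappa$, so Taylor's formula along unit vectors gives $|\nabla p|\le2\kappa$. Since $g(0)=0$ and $\nabla g(0)=0$, it follows that $|\mathbb Eg(Z)|\le\kappa/2$ and $|\mathbb E\nabla g(Z)|\le2\kappa$. Two applications of the Gaussian Poincaré inequality yield
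$$\mathrm{Var}\,g(Z)\le|\mathbb E\nabla g(Z)|^2+\mathbb E\|\nabla^2g(Z)\|_{HS}^2\le5\kappa^2 .$$
Hence $\|S_f(\theta;\bar\xi)\|_{L_2}\le3\kappa$. So, for Gaussian noise, (13) holds without its last term for every $s>1$.

In both models, fact (a) and $|f|\le1$ give
$$\mathbb E_\theta(f(\bar X)-f(\theta))^2\le\big(\nu^2+(\mathbb ES_f(\theta;\bar\xi))^2\big)\wedge4 .$$
Since $\tau^r\lesssim\nu$, this proves part (i) of both theorems.

For $E=\ell_\infty^N$, define
$$a:=\sigma\sqrt{d/n}\quad\text{(Gaussian case)},\qquad a:=\sigma\big(\sqrt{d/n}\vee d/n\big)\quad\text{(Poincaré case)}. \tag{14}$$
The quantity $\Delta:=a^s/d^{s-1}$ equals $\Delta_G$ and $\Delta_P$, respectively. Fact (c) and the union bound give $R_n\lesssim a$. We have $\Delta=\nu^{2(s-1)}a^{2-s}$ in the Gaussian case, and $\Delta=\nu^{2(s-1)}a^{2-s}\vee(\sigma/n)^{s-1}a$ in the Poincaré case. For $s\ge2$, the middle term of (13) is $\nu^2\le\tau^2$. Thus, in both cases,
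$$\mathbb E|S_f(\theta;\bar\xi)|\lesssim(\nu\log(e/\nu))^r+\Delta . \tag{15}$$
This proves the upper bounds in part (ii). □

The lower bounds combine Example 1 with the classical mixture over one nonzero coordinate (see [7]).

*Proof of the lower bounds in Theorems 2 and 3* We use the following testing bound. If $\chi^2(P_1,P_0)\le1$, then the total variation distance is at most $1/2$. So, for every statistic $T$ and every $\ell\in\mathbb R$,
$$\mathbb E_{P_0}T^2\vee\mathbb E_{P_1}(T-\ell)^2\ge\frac{\ell^2}4\int dP_0\wedge dP_1\ge\frac{\ell^2}8 . \tag{16}$$

Let $\gamma(w)$ be the second moment of the likelihood ratio for a shift by $w>0$ of one noise coordinate. In model (G), $\gamma(w)=e^{w^2/\sigma^2}$. In model (L), direct integration gives
$$\gamma(w)=\tfrac23e^{2w/\sigma}+\tfrac13e^{-4w/\sigma}\le\exp\min\Big(\frac{2w}\sigma,\ \frac{9w^2}{2\sigma^2}\Big),$$
where the quadratic bound is Hoeffding's lemma. With $a$ as in (14) and $w:=a/3$, we have $\gamma(w)^n\le e^d=N$ in both models.

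Let $P_0$ be the law of the sample under $\theta=0$. Let $P_1$ be the uniform mixture of its laws under $\theta=we_i$, $i\le N$. The $N$ likelihood ratios are independent under $P_0$, so
$$\chi^2(P_1,P_0)=(\gamma(w)^n-1)/N\le1 .$$

Put $\beta:=2d/w$ and $g:=L_\beta/w$. Then $g(0)=0$ and $g(we_i)\ge1/2$. By (1), $\|g^{(j)}\|\lesssim\beta^j/d$ for $1\le j\le k+1$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/3,\infty)$. Since $d\ge1$, the chain rule gives $\|(\phi\circ g)^{(j)}\|\lesssim\beta^j/d$ for the same values of $j$. Interpolating between orders $k$ and $k+1$, we obtain
$$\|\phi\circ g\|_{C^s}\lesssim1\vee\beta^s/d\asymp1\vee\Delta^{-1}.$$
Hence $f:=\ell\,\phi\circ g$ has $\|f\|_{C^s}\le1$ for some $\ell\asymp\Delta\wedge1$. It satisfies $f(0)=0$ and $f(we_i)=\ell$ for all $i$. By (16),
$$\inf_T\ \max_{\theta\in\{0,we_1,\dots,we_N\}}\mathbb E_\theta(T-f(\theta))^2\gtrsim(\Delta\wedge1)^2 . \tag{17}$$

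Finally, take $f(x)=\frac12\sin x_1$ and the two parameters $0$ and $(\nu/3)e_1$. In both models, $\gamma(\nu/3)^n-1\le e^{1/2}-1<1$. Thus (16) gives $\mathcal M_n(\xi)\gtrsim\nu^2$. □

*Proof of Corollary 1* Write $S:=S_f(\theta;\bar\xi)$. If $\sqrt n\Delta\to0$, then (15) gives $\sqrt n\,\|S\|_{L_1}\to0$ uniformly. By (a) and (b), $\|S-\mathbb ES\|_{L_4}\lesssim n^{-1/2}$. The inequality
$$\|S\|_{L_2}\le\|S\|_{L_1}^{1/3}\|S\|_{L_4}^{2/3}$$
now gives the first limit. The second follows because $\sqrt n\langle\bar\xi,f'(\theta)\rangle$ has mean zero and variance $\sigma_f^2(\theta)\le1$. By (b), the third absolute moment of $\langle\xi,f'(\theta)\rangle$ is uniformly bounded. The Berry–Esseen theorem, together with the first limit, then gives the normal approximation.

The functional in (17) is locally constant at each of the points $0,we_1,\dots,we_N$. Therefore $\sigma_f(\theta)=0$ at all of them, and (17) implies (3). □
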